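\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\title{On the probability of many internal equilibria\\ in random evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the probability $p_m$ that a symmetric $d$-player two-strategy random evolutionary game has exactly $m$ internal equilibria. For i.i.d.\ centred log-concave payoff differences we prove that $\log p_m\sim-d^2I(m/d)$ whenever $m/\sqrt d\to\infty$, where $I(\alpha)=\int_0^\alpha t\artanh t\,dt$. The error bound holds for all $m$ and $d$, and we treat two further classes of distributions. In particular, $\log p_m\sim-m^3/(3d)$ for $\sqrt d\ll m\ll d$. For Gaussian payoffs we also determine the probability of the maximal number of equilibria up to a factor $1+o(1)$.
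\end{abstract}

\section{Introduction}
\subsection{Motivation}
Random evolutionary games model interactions whose payoffs are unknown or change unpredictably. Their internal equilibria are the states in which strategies coexist, so the number of these equilibria measures the diversity that a typical interaction can support \cite{GT10,HTG12}. In a symmetric game with $d$ players and two strategies, the internal equilibria are the zeros in $(0,1)$ of
\begin{equation}\label{eq:f}
f(x)=\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}x^k(1-x)^{d-1-k},
\end{equation}
where $\beta_k=a_k-b_k$ are the differences of the payoffs (see Section~\ref{sec:rep}). Let $N$ be the number of these zeros and $p_m=\Pp(N=m)$ for $0\le m\le d-1$.

The papers \cite{GT10,HTG12} considered small games, with emphasis on $p_{d-1}$. Duong, Tran and Han \cite{DTH19} obtained a formula for every $p_m$ when the $\beta_k$ are Gaussian, uniform, or differences of uniform variables. It is a sum of $(d-1)$-dimensional integrals, which they evaluated for $d\le5$. For larger games they derived bounds from Descartes' rule of signs, such as $p_{d-1}\le2^{1-d}$, and proposed a Poisson approximation whose accuracy they left open. For Gaussian coefficients it is now known that $\E N\sim\sqrt{d/2}$ \cite{CDP22} and that $d^{-1/2}\log p_0$ converges \cite{CDP19}. An integral formula and a central limit theorem for asymmetric games are given in \cite{DH23}. These results leave the following question unanswered.
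\begin{center}
\textit{How likely is a large game to have exactly $m$ internal equilibria, when $m$ is far above the mean?}
\end{center}

Related questions have been studied for other random functions. For several ensembles of polynomials of degree $n$, the empirical measure of all complex zeros satisfies a large deviation principle at speed $n^2$ \cite{ZZ10,But16,BZ17}. Such principles concern a positive fraction of the zeros and express probabilities through a variational problem. Concentration bounds for the real zeros of elliptic and Weyl polynomials are proved in \cite{ANW24}, and overcrowding estimates for stationary Gaussian processes in \cite{Pri20,FFP23}. To our knowledge, the asymptotic behaviour of $\log p_m$ for \eqref{eq:f} has not been determined in the literature for any $m\gg\sqrt d$. In this paper we find it in closed form throughout that range.

\subsection{Summary of main results}
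The $\beta_k$ are always i.i.d., with a law that does not depend on $d$. We say that $\xi$ has an exponential moment if $\E e^{c|\xi|}<\infty$ for some $c>0$. We consider three assumptions.
\begin{itemize}
\item[(A1)] $\beta_k$ has a log-concave density and mean zero.
\item[(A2)] All the payoffs $a_k,b_k$ are i.i.d., with an exponential moment and a density $g$ of finite Fisher information, that is, $\sqrt g\in H^1(\R)$.
\item[(A3)] $\beta_k$ has an exponential moment and a bounded density that is bounded away from zero near the origin.
\end{itemize}
Assumption (A1) covers all three distributions of \cite{DTH19}. Each of (A1) and (A2) implies (A3), which requires neither symmetry nor centring. For $0\le\alpha\le1$ define
\begin{equation}\label{eq:I}
I(\alpha)=\int_0^\alpha t\artanh t\,dt=\frac\alpha2-\frac{1-\alpha^2}{4}\log\frac{1+\alpha}{1-\alpha}=\sum_{j\ge1}\frac{\alpha^{2j+1}}{4j^2-1}.
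\end{equation}
Thus $I(1)=1/2$ and $\alpha^3/3\le I(\alpha)\le\alpha^3/2$. Our first result is a two-sided estimate of $p_m$.

\begin{theorem}[The distribution of the number of internal equilibria]\label{thm:main}
Assume (A1) or (A2). There is a constant $C$, depending only on the distribution, such that for all $d\ge2$ and $0\le m\le d-1$,
\begin{equation}\label{eq:main}
\Big|\log p_m+d^2I\Big(\frac md\Big)\Big|\le C\,(m+\sqrt d)\log\Big(2+\frac{m^2}{d}\Big).
\end{equation}
Under (A3), the same holds with $Cd$ added to the right-hand side. Both statements remain true with $\Pp(N\ge m)$ in place of $p_m$.
\end{theorem}

Dividing by $d^2I(m/d)\ge m^3/(3d)$ gives the following asymptotics.

\begin{corollary}\label{cor}
Suppose that (A1) or (A2) holds and $m/\sqrt d\to\infty$, or that (A3) holds and $m/d^{2/3}\to\infty$. Then $\log p_m\sim-d^2I(m/d)$. In particular,
\[
\log p_m\sim-\frac{m^3}{3d}\quad\text{if also }m=o(d),\qquad\text{and}\qquad \log p_{d-1}\sim-\frac{d^2}{2}.
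\]
\end{corollary}

For $m=O(\sqrt d)$, estimate \eqref{eq:main} says only that $p_m\ge e^{-O(\sqrt d)}$. The order of its error term cannot be improved at either end of the range $\sqrt d\lesssim m\le d-1$ (Remark~\ref{rem:sharp}). Our second result is more precise in the extreme case studied in \cite{GT10,HTG12}.

\begin{theorem}[The maximal number of internal equilibria]\label{thm:max}
Let the $\beta_k$ be centred Gaussian, let $n=d-1$, and put
\[
U_d=\frac{\Gamma(d/2)}{\pi^{d/2}}\binom{2n}{n}^{d/2}\prod_{j=1}^n\frac{(j-1)!^2}{(2j-1)!\binom nj}.
\]
Then $p_{d-1}\le U_d$ for all $d\ge2$. As $d\to\infty$,
\[
p_{d-1}\sim\frac{U_d}{\sqrt2}\sim c_*\,n^{-1/24}\Big(\frac{2(\pi n)^{1/4}}{e}\Big)^ne^{-n^2/2},\qquad c_*=2^{7/24}\pi^{1/4}e^{7/48}\mathsf A^{-7/2}\approx0.789,
\]
where $\mathsf A$ is the Glaisher--Kinkelin constant.
\end{theorem}

\subsection{Organisation of the paper}
Section~\ref{sec:rep} recalls the replicator dynamics and expands $f$ in Legendre polynomials. The upper and lower bounds of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:max} contains the proof of Theorem~\ref{thm:max}, and Section~\ref{sec:disc} discusses consequences and open problems.

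\section{Replicator dynamics and Legendre polynomials}\label{sec:rep}
Throughout, $n=d-1$ and $R_m=2+m^2/d$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distribution, but not on $d$ or $m$.

Consider an infinite population in which strategies A and B have frequencies $x$ and $1-x$. A player meets $k$ A-players among $n$ co-players with probability $B_k(x)=\binom nkx^k(1-x)^{n-k}$. The player then receives $a_k$ when using A and $b_k$ when using B. The difference of the two mean payoffs is $f(x)$, and the replicator equation is $\dot x=x(1-x)f(x)$ \cite{GT10}. Its internal equilibria are therefore the zeros of $f$ in $(0,1)$.

Write $f=\B\beta$, where $\B v=\sum_kv_kB_k$ maps $\R^d$ onto the polynomials of degree at most $n$, regarded as a subspace of $L^2[0,1]$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. The leading coefficient of $L_j$ is $\kappa_j=\sqrt{2j+1}\binom{2j}{j}\ge4^j/2$. The next lemma restates Derriennic's diagonalisation of the Bernstein--Durrmeyer operator \cite{Der81}.

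\begin{lemma}\label{lem:svd}
There is an orthonormal basis $w_0,\dots,w_n$ of $\R^d$ such that
\[
\B w_j=s_jL_j,\qquad s_j=\frac{n!}{\sqrt{(n-j)!\,(n+j+1)!}}.
\]
\end{lemma}
\begin{proof}
We have $(\B^*x^j)_k=\frac{n!}{(n+j+1)!}(k+1)\cdots(k+j)$. Also, $\B$ maps the sequence $k(k-1)\cdots(k-j+1)$ to $\frac{n!}{(n-j)!}x^j$. Hence $\B\B^*x^j=s_j^2x^j$ plus terms of lower degree. Since $\B\B^*$ is self-adjoint, $\B\B^*L_j=s_j^2L_j$. Take $w_j=\B^*L_j/s_j$.
\end{proof}

It follows that
\begin{equation}\label{eq:s}
s_0=d^{-1/2},\qquad \log\frac{s_{j-1}}{s_j}=\artanh\frac jd\ge\frac jd.
\end{equation}
The function $I$ enters through the quantity
\[
\Lambda_m=\log\prod_{j<m}\frac{s_j}{s_m}=\sum_{j=1}^mj\artanh\frac jd.
\]
Informally, $e^{-\Lambda_m}$ is the cost of making the first $m$ Legendre coefficients of $f$ as small as the next one. For $1\le m\le n$ we have
\begin{equation}\label{eq:Lambda}
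\Lambda_{m-1}\le d^2I(m/d)\le\Lambda_m\le\Lambda_{m-1}+m\log R_m.
\end{equation}
The first two inequalities hold because $t\artanh t$ increases. For the last, $\artanh(m/d)$ is at most $\log2$ if $m\le d/2$, and at most $\frac12\log(2d)\le\log(2+d/4)$ otherwise.

We shall use the coordinates
\[
x(\zeta)=\cos^2(\zeta/2)=\tfrac12+\tfrac14(z+z^{-1}),\qquad \zeta=\theta+\ii\eta,\quad\eta\ge0,\quad z=e^{\ii\zeta}.
\]
Every complex number has this form, and
\begin{equation}\label{eq:ellipse}
|x(\zeta)|=\tfrac12(\cosh\eta+\cos\theta),\qquad |1-x(\zeta)|=\tfrac12(\cosh\eta-\cos\theta).
\end{equation}
A fixed $\eta>0$ gives an ellipse with foci $0$ and $1$, and $\eta=0$ gives $[0,1]$. We write $\av{\cdot}$ for the average over $\theta\in[0,2\pi]$, and recall that $\av{\log|\sin\theta|}=-\log2$. The Chebyshev polynomials are denoted by $T_j$, so that $T_j(2x(\theta)-1)=\cos j\theta$.

\section{Upper estimates for $p_m$}\label{sec:upper}
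If $f$ has many zeros in $(0,1)$, then its geometric mean on this interval is much smaller than on a surrounding ellipse. We bound the probability of this event through the joint density of $m$ values of $f$. The combination of Jensen's formula with such a density estimate comes from work on hole probabilities \cite{ST05,Nis10}; see \cite{FFP23} for its use with real zeros. What gives the sharp rate here is the choice of the ellipse and of the points. We assume (A3) in this section.

\subsection{Averages over ellipses}
Put $f_\eta(\theta)=f(x(\theta+\ii\eta))$, whose modulus is even in $\theta$, and define
\[
M_\eta=\exp\av{\log|f_\eta|},\qquad \Phi_\eta=\frac1{2\cosh^d\eta}\int_0^\pi|f_\eta(\theta)|\sin\theta\,d\theta.
\]

\begin{lemma}\label{lem:jensen}
If $f\not\equiv0$, then $e^{N\eta}M_0\le M_\eta\le2\Phi_\eta\cosh^d\eta$.
\end{lemma}
\begin{proof}
For $\zeta_0=\theta_0+\ii\eta_0$ with $\eta_0\ge0$ we have $x(\zeta)-x(\zeta_0)=(z-z_0)(z-z_0^{-1})/(4z)$. Jensen's formula gives
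\[
\av{\log|x(\theta+\ii\eta)-x(\zeta_0)|}=\max(\eta,\eta_0)-\log4.
\]
So each zero of $f$ contributes a non-negative amount to $\log(M_\eta/M_0)$, and a zero in $(0,1)$ contributes $\eta$. The second inequality follows from $M_\eta/2=\exp\av{\log|f_\eta\sin\theta|}\le\av{|f_\eta\sin\theta|}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\sqrt d\le m\le n$. Set $h=C_1R_m\sqrt{m/d}$ if $\E\beta_0=0$, and $h=C_1R_m$ otherwise. If the constant $C_1$ is large enough, then $\Pp(\Phi_\eta>h)\le e^{-mR_m}$ for every $\eta\ge0$.
\end{lemma}
\begin{proof}
Let $t=\frac12(1+\cos\theta/\cosh\eta)$. By \eqref{eq:ellipse}, $|B_k(x(\theta+\ii\eta))|=B_k(t)\cosh^n\eta$. Changing variables gives
\[
\Phi_\eta=\int_{S}\Big|\sum_k\beta_k\,\omega_k(t)B_k(t)\Big|\,dt
\]
for an interval $S\subset[0,1]$ and deterministic functions $\omega_k$ of modulus one. Thus $\E\Phi_\eta\le\E|\beta_0|$. In the centred case, Cauchy--Schwarz, Lemma~\ref{lem:svd} and \eqref{eq:s} give
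\[
(\E\Phi_\eta)^2\le C\sum_k\int_0^1B_k^2=C\sum_js_j^2\le\frac Cd\sum_{j\ge0}e^{-j^2/d}\le\frac C{\sqrt d}\le\frac{Cm}d.
\]
Since $\int_0^1B_k=1/d$, the function $\Phi_\eta$ is $(1/d)$-Lipschitz in each $\beta_k$. Its Doob martingale differences therefore satisfy $|X_k|\le(|\beta_k|+\E|\beta_k|)/d$. From $e^y\le1+y+y^2e^{|y|}$ we get
\[
\E[e^{\lambda X_k}\mid\beta_0,\dots,\beta_{k-1}]\le e^{C\lambda^2/d^2}\qquad(0\le\lambda\le cd).
\]
The choice $\lambda=c\sqrt{md}$ yields $\Pp(\Phi_\eta>\E\Phi_\eta+u)\le\exp(Cm-cu\sqrt{md})$. Take $u=h/2$.
\end{proof}

\subsection{The probability of a small geometric mean}
We use the following theorem of Rudelson and Vershynin \cite{RV15}. If a random vector has independent coordinates with densities bounded by $K_0$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $(C_0K_0)^m$, where $C_0$ is an absolute constant.

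\begin{lemma}\label{lem:small}
Let $1\le m\le n$. Let $\psi>0$ be integrable on $\R$, and suppose that $\log\psi(f_0)$ is almost surely integrable in $\theta$. Then
\[
\E\exp\big(m\av{\log\psi(f_0)}\big)\le\Big(\frac{C\|\psi\|_{L^1}}{\sqrt m}\Big)^m\prod_{j<m}s_j^{-1}.
\]
\end{lemma}
\begin{proof}
Let $\phi\in(0,2\pi)$ with $\phi\ne\pi$. Put $\theta_i=(\phi+2\pi i)/m$ and $x_i=x(\theta_i)$ for $0\le i<m$. These are the roots of the monic polynomial $Q=2^{1-2m}(T_m(2x-1)-\cos\phi)$, and
\[
|Q'(x_i)|=4^{1-m}m\frac{|\sin\phi|}{|\sin\theta_i|}\ge4^{1-m}m|\sin\phi|.
\]
Write $(f(x_i))_i=W\beta$, where $W$ is an $m\times d$ matrix. By Lemma~\ref{lem:svd}, $(WW^T)_{ii'}=\sum_js_j^2L_j(x_i)L_j(x_{i'})$. Discarding the positive semidefinite terms with $j\ge m$, we obtain
\[
\det WW^T\ge\det\big(s_jL_j(x_i)\big)_{i,j<m}^2=\prod_{j<m}s_j^2\kappa_j^2\prod_{i<m}|Q'(x_i)|\ge\Big(\frac{m|\sin\phi|}4\Big)^m\prod_{j<m}s_j^2.
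\]
The matrix $(WW^T)^{-1/2}W$ has orthonormal rows, so $W\beta$ has density at most $C^m(\det WW^T)^{-1/2}$. Hence
\[
Y_\phi=|2\sin\phi|^{m/2}\prod_{i<m}\psi(f(x_i))\qquad\text{satisfies}\qquad \E Y_\phi\le\Big(\frac{C\|\psi\|_{L^1}}{\sqrt m}\Big)^m\prod_{j<m}s_j^{-1}.
\]
The average of $\log Y_\phi$ over $\phi$ equals $m\av{\log\psi(f_0)}$. Jensen's inequality in $\phi$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\E\beta_0=0$, then $\log\Pp(N\ge m)\le-d^2I(m/d)+C(m+\sqrt d)\log R_m$ for $0\le m\le n$. Without centring, the same holds with $d/2$ added to the right-hand side.
\end{proposition}
\begin{proof}
If $m<\sqrt d$, then $d^2I(m/d)\le\sqrt d/2$ and there is nothing to prove. Let $m\ge\sqrt d$, $R=R_m$ and $\ell=\artanh(m/d)$. Put
\[
J=m\ell-d\log\cosh\ell=\int_0^m\artanh\frac td\,dt=d\sum_{j\ge1}\frac{(m/d)^{2j}}{2j(2j-1)}.
\]
Then $J\le R$, and $e^{-J}\le\sqrt d\,s_{m-1}$ by \eqref{eq:s}.

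Take $h$ from Lemma~\ref{lem:conc} and consider the event $\Omega=\{N\ge m,\ \Phi_0\le h,\ \Phi_\ell\le h\}$. On $\Omega$, Lemma~\ref{lem:jensen} gives $M_0\le2he^{-J}$. Moreover,
\[
\av{\log(1+|f_0|/h)}\le\av{\log(1+|f_0\sin\theta|/h)}+\log2\le2\log2.
\]
Choose $\psi(y)=|y/h|^{-1+1/R}(1+|y|/h)^{-1}$, for which $\|\psi\|_{L^1}\le4Rh$. On $\Omega$ we have
\[
\av{\log\psi(f_0)}\ge(1-1/R)(J-\log2)-2\log2\ge J-4.
\]
Markov's inequality and Lemma~\ref{lem:small} now give
\[
\Pp(\Omega)\le\Big(\frac{CRh}{\sqrt m}\Big)^m\prod_{j<m}\frac{e^{-J}}{s_j}\le\big(CRh\sqrt{d/m}\big)^me^{-\Lambda_{m-1}}.
\]
In the centred case this is at most $(CR^2)^me^{-\Lambda_{m-1}}$. In general there is an extra factor $(d/m)^{m/2}\le e^{d/2}$. Finally, $\Pp(N\ge m)\le\Pp(\Omega)+2e^{-mR}$ and $mR\ge d^2I(m/d)$. The claim follows from \eqref{eq:Lambda}.
\end{proof}

\section{Lower estimates for $p_m$}\label{sec:lower}
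We force $f$ to be close to a multiple of a fixed polynomial with exactly $m$ zeros. Until the last subsection, $D$ is an integer with $\sqrt d\le D\le n$, we write $R=R_D$, and constants do not depend on $D$. For a polynomial $u$ let $\|u\|_\infty=\max_{[0,1]}|u|$ and
\[
\|u\|_{(D)}=\max\Big(\|u\|_\infty,\ \frac1D\max_\theta\Big|\frac{d}{d\theta}u(x(\theta))\Big|\Big).
\]
We use Bernstein's inequality: a trigonometric polynomial $U$ of degree at most $r$ satisfies $\max|U'|\le r\max|U|$.

\subsection{The payoffs that produce a given polynomial}
\begin{lemma}\label{lem:coef}
Let $q$ be a real polynomial of degree at most $D$ with $\|q\|_\infty\le1$. Then $v=\B^{-1}q$ satisfies
\[
\|v\|_2\le\frac1{s_D},\qquad \max_k|v_k|\le\frac{C\sqrt R}{\sqrt d\,s_D}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:svd}. It implies the second if $D\ge d/4$, so assume $D<d/4$. The coefficients $v_0=q(0)$ and $v_n=q(1)$ satisfy the bound because $\sqrt d\,s_D\le1$.

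Let $0<k<n$, $p=k/n$ and $\sigma=\sqrt{p(1-p)}$. We apply Cauchy's formula to
\[
\sum_j\binom njv_jy^j=(1+y)^nq\Big(\frac y{1+y}\Big)
\]
on the circle $y=\frac p{1-p}e^{\ii t}$. If $y/(1+y)=x(\theta+\ii\eta)$, then \eqref{eq:ellipse} gives $\cosh\eta=(1+|y|)/|1+y|$. Hence $\tau:=\tanh\eta=2\sigma|\sin(t/2)|$. The maximum principle for $z^Dq(x(\zeta))$ in $|z|\le1$ gives $|q(x(\zeta))|\le e^{D\eta}$. Therefore
\[
|v_k|B_k(p)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{D\eta}}{\cosh^n\eta}\,dt=\frac1{2\pi}\int_{-\pi}^\pi e^{\Psi(\tau)}dt,
\]
where $\Psi(\tau)=\frac{n+D}2\log(1+\tau)+\frac{n-D}2\log(1-\tau)$. On $[0,1)$ we have $\Psi''\le-n/8$. The maximum of $\Psi$ is
\[
\Psi(D/n)=\int_0^D\artanh\frac un\,du\le\int_0^D\artanh\frac ud\,du+C\le\log\frac{s_0}{s_D}+C.
\]
Since $\tau\ge2\sigma|t|/\pi$, it follows that
\[
|v_k|B_k(p)\le\frac{Cs_0}{s_D}\int_\R\exp\Big(-\frac n{16}\Big(\frac{2\sigma|t|}\pi-\frac Dn\Big)_+^2\Big)dt\le\frac{Cs_0}{\sigma s_D}\Big(\frac Dn+\frac1{\sqrt n}\Big).
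\]
Stirling's formula gives $B_k(p)\ge c/(\sigma\sqrt n)$, and the lemma follows.
\end{proof}

\subsection{An entropy estimate}
As in the theory of small ball probabilities \cite{KL93}, we obtain lower bounds from partitions of low entropy. Let $H$ denote Shannon entropy. If $Z$ is integer-valued and $a=\E|Z|$, comparison with the law proportional to $(a/(1+a))^{|j|}$ gives $H(Z)\le\log(1+2a)+a\log(1+1/a)$. Consequently,
\begin{equation}\label{eq:H}
H(Z)\le1+\log(1+2a)\qquad\text{and}\qquad H(Z)\le C\log(1+\sqrt a).
\end{equation}
We write $[y]$ for the integer nearest to $y$, with ties rounded up. Note that $|[y]|\le2|y|$.

\begin{lemma}\label{lem:grid}
Let $u$ be a random real polynomial of degree at most $r$, where $r\ge1$, with $\E\|u\|_{L^2}^2\le\sigma^2$. For each $\delta>0$ there is a Borel map $\mathcal Z$ from the real polynomials of degree at most $r$ to $\mathbb Z^{8r}$ such that
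\[
\mathcal Z(q)=\mathcal Z(\tilde q)\ \Longrightarrow\ \|q-\tilde q\|_\infty\le\delta,\qquad\text{and}\qquad H(\mathcal Z(u))\le Cr\log\big(1+C\sqrt{\sigma/\delta}\big).
\]
\end{lemma}
\begin{proof}
Put $U(\theta)=u(x(\theta))$. By H\"older's inequality,
\[
\av{(\E|U|)^{1/2}}\le\av{|\sin\theta|\,\E U^2}^{1/4}\av{|\sin\theta|^{-1/3}}^{3/4}\le C\sqrt\sigma.
\]
Averaging over rotations, we find $8r$ equally spaced angles $\theta_i$ on which the mean of $(\E|U(\theta_i)|)^{1/2}$ is at most $C\sqrt\sigma$. Define $\mathcal Z(q)=([2q(x(\theta_i))/\delta])_i$.

Every angle is within $\pi/(8r)$ of some $\theta_i$, so Bernstein's inequality gives $\|q\|_\infty\le2\max_i|q(x(\theta_i))|$. Applied to $q-\tilde q$, this proves the first assertion. The second follows from subadditivity of entropy, the second bound in \eqref{eq:H} and concavity of the logarithm.
\end{proof}

\begin{lemma}\label{lem:partition}
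Fix $\varepsilon,C_2>0$. Let $\nu$ be a product probability measure on $\R^d$ whose marginals have variances at most $C_2$. There is a countable Borel partition $\mathcal S$ of $\R^d$ such that
\[
\|\B(y-\tilde y)\|_{(D)}\le\varepsilon s_D\sqrt{D/R}\quad\text{whenever $y,\tilde y$ lie in the same cell,}
\]
and $H_\nu(\mathcal S):=-\sum_{S\in\mathcal S}\nu(S)\log\nu(S)\le\Lambda_D+CD\log R$. Here $C$ depends only on $\varepsilon$ and $C_2$.
\end{lemma}
\begin{proof}
After a translation we may assume that $\nu$ is centred. Put $\xi_j=y\cdot w_j$, so that $\E_\nu\xi_j^2\le C_2$. For $j<D$ let $Z_j=[s_j\xi_j/s_D]$. The first bound in \eqref{eq:H} gives
\[
\sum_{j<D}H(Z_j)\le\Lambda_D+CD.
\]
Now decompose $\B y=s_D\sum_{j<D}Z_jL_j+\sum_{k\ge0}u_k$, where
\[
u_0=\sum_{j<D}(s_j\xi_j-s_DZ_j)L_j,\qquad u_k=\sum_{\substack{kD\le j<(k+1)D\\ j\le n}}s_j\xi_jL_j\quad(k\ge1).
\]
Let $\sigma_k^2=\E_\nu\|u_k\|_{L^2}^2$. By \eqref{eq:s} and $D^2/d\ge R/3$,
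\[
\sigma_0\le s_D\sqrt D,\qquad \sigma_k\le Cs_D\sqrt D\,e^{-(k^2-1)R/6}\quad(k\ge1).
\]
Apply Lemma~\ref{lem:grid} to $u_k$ with $r=(k+1)D$ and $\delta_k=\frac12(k+1)^{-3}\varepsilon s_D\sqrt{D/R}$, and call the resulting map $\mathcal Z_k$. Let $\mathcal S$ be the partition by the values of all the $Z_j$ and $\mathcal Z_k(u_k)$. For $y,\tilde y$ in one cell, Bernstein's inequality gives
\[
\|\B(y-\tilde y)\|_{(D)}\le\sum_{k\ge0}(k+1)\delta_k\le\varepsilon s_D\sqrt{D/R}.
\]
We have $\sigma_k/\delta_k\le C\sqrt R$ for $k=0,1$, and $\sigma_k/\delta_k\le Ce^{-k}$ for $k\ge2$. Hence $\sum_kH(\mathcal Z_k(u_k))\le CD\log R$, and subadditivity finishes the proof.
\end{proof}

\subsection{The probability of being close to a given polynomial}
\begin{proposition}\label{prop:ball}
Assume (A1) or (A2), and fix $\varepsilon>0$. Let $q$ be a real polynomial of degree at most $D$ with $\|q\|_\infty\le1$. There is $A>0$ such that
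\[
\Pp\big(\|f/A-q\|_{(D)}\le\varepsilon\big)\ge\exp(-\Lambda_D-CD\log R),
\]
where $C$ depends only on $\varepsilon$ and the distribution.
\end{proposition}
\begin{proof}
Put $A=c_1s_D\sqrt{D/R}$ and $v=A\B^{-1}q$, where $c_1\le1$ is a small constant. Lemma~\ref{lem:coef} gives $\|v\|_2^2\le D$ and $\max_k|v_k|\le Cc_1$. The event in question is $\{\beta\in v+K\}$, where
\[
K=\{y:\|\B y\|_{(D)}\le\varepsilon A\}
\]
is convex. In each case we choose a product measure $\nu$ with bounded variances. Lemma~\ref{lem:partition}, applied with $c_1\varepsilon$, then provides a partition $\mathcal S$ with $S-S\subset K$ for every cell. It suffices to prove
\begin{equation}\label{eq:goal}
\log\Pp(\beta\in v+K)\ge-H_\nu(\mathcal S)-C\|v\|_2^2.
\end{equation}

\emph{Case (A1).} Let $\mu$ be the law of $\beta$. The bounded function $\chi(t)=(\sgn t-\E\sgn\beta_0)/\E|\beta_0|$ satisfies $\E\chi(\beta_0)=0$ and $\E\beta_0\chi(\beta_0)=1$. For small $c_1$,
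\[
d\nu(y)=\prod_k\big(1+v_k\chi(y_k)\big)\,d\mu(y)
\]
is a product probability measure with mean $v$ and bounded variances. Since $t\log t\le(t-1)+(t-1)^2$, its relative entropy satisfies $\mathrm{KL}(\nu\|\mu)\le C\|v\|_2^2$.

By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre73}, the function $y\mapsto\log\mu(y+K)$ is concave. Also, $y+K$ contains the cell of $y$. Jensen's inequality gives
\[
\log\mu(v+K)\ge\int\log\mu(y+K)\,d\nu(y)\ge\sum_S\nu(S)\log\mu(S)\ge-H_\nu(\mathcal S)-\mathrm{KL}(\nu\|\mu).
\]
The last step holds because passing to a partition does not increase relative entropy. This proves \eqref{eq:goal}.

\emph{Case (A2).} Since $\sqrt g\in H^1(\R)$,
\[
\rho(t):=\int\sqrt{g(y)g(y+t)}\,dy=1-\tfrac12\big\|\sqrt{g(\cdot+t)}-\sqrt g\big\|_{L^2}^2\ge1-Ct^2.
\]
For small $c_1$ we thus have $\rho(v_k)\ge\max(\frac12,e^{-Cv_k^2})$. Let $G(y)=\prod_kg(y_k)$ and $\bar\rho=\prod_k\rho(v_k)$, and let $\nu$ have density $\bar\rho^{-1}\sqrt{G(y)G(y+v)}$. Its $k$th marginal density is at most $g+g(\cdot+v_k)$, so its variances are bounded. The payoff vectors $a$ and $b$ are independent with density $G$. By Cauchy--Schwarz and Jensen's inequality,
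\[
\Pp(a-b\in v+K)\ge\sum_S\int_SG(y+v)\,dy\int_SG(y)\,dy\ge\bar\rho^{\,2}\sum_S\nu(S)^2\ge\bar\rho^{\,2}e^{-H_\nu(\mathcal S)}.
\]
Again \eqref{eq:goal} follows.
\end{proof}

\subsection{The distribution of the number of internal equilibria}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p_m\le\Pp(N\ge m)$, Proposition~\ref{prop:upper} leaves only the lower bound on $p_m$ to be proved. Assume first (A1) or (A2).

Let $\omega=\max(m,\lceil\sqrt d\rceil)$ and $\varphi(\theta)=\cos\min(\omega\theta,m\pi)$ on $[0,\pi]$. We claim that any $F\in C^1[0,\pi]$ with
\begin{equation}\label{eq:close}
|F-\varphi|\le\tfrac12,\qquad |F'-\varphi'|\le\tfrac\omega2
\end{equation}
has exactly $m$ zeros in $(0,\pi)$. Indeed, $F$ alternates in sign at the points $j\pi/\omega$, $0\le j\le m$. All its zeros lie in the $m$ intervals where $|\varphi|\le\frac12$. On each of these $|\varphi'|\ge\sqrt3\,\omega/2$, so $F$ is strictly monotone there. We apply this to $F(\theta)=f(x(\theta))/A$.

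If $m\ge\sqrt d$, use Proposition~\ref{prop:ball} with $D=m$, $q=T_m(2x-1)$ and $\varepsilon=\frac12$. This gives $p_m\ge\exp(-\Lambda_m-Cm\log R_m)$, and \eqref{eq:Lambda} yields the required bound.

If $m<\sqrt d$, extend $\varphi$ to an even $2\pi$-periodic $C^1$ function. Both $\varphi$ and $\varphi'/\omega$ are bounded by $1$ and are $\omega$-Lipschitz. Let $D=C_3\omega$, where $C_3$ is a large fixed integer. Write the Fej\'er mean of $\varphi$ of order $D$ as $q(x(\theta))$, so that $\deg q\le D$ and $\|q\|_\infty\le1$. The Fej\'er kernel is at most $C\min(D,D^{-1}t^{-2})$. Hence the Fej\'er means of $\varphi$ and $\varphi'/\omega$ differ from these functions by at most $C(1+\log C_3)/C_3\le\frac14$.

Provided $D\le n$, the event in Proposition~\ref{prop:ball} with $\varepsilon=1/(4C_3)$ therefore implies \eqref{eq:close}. As $R_D\le C$ and $\Lambda_D\le C\sqrt d$, we get $p_m\ge e^{-C\sqrt d}$. The condition $D\le n$ excludes only finitely many pairs $(d,m)$. They are absorbed into $C$, because $p_m>0$: the set $\{N=m\}$ contains a non-empty open cone, and the density of $\beta$ is positive near $0$.

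Finally, assume (A3). The density of $\beta$ is then at least $c^d$ times the uniform density on a cube $[-c',c']^d$, with $c,c'$ fixed. The lower bound follows from case (A1), at the cost of a term $Cd$.
\end{proof}

\section{The maximal number of internal equilibria}\label{sec:max}
Let $\Delta=\prod_{i<j}|x_i-x_j|$. A special case of Selberg's integral \cite{Sel44} is
\[
V_n:=\frac1{n!}\int_{[0,1]^n}\Delta\,dx=\prod_{j=1}^n\frac{(j-1)!^2}{(2j-1)!}.
\]
Let $\E_\Delta$ denote expectation for the density $\Delta/(n!V_n)$ on $[0,1]^n$. Put $Q(x)=\prod_{i=1}^n(x-x_i)$ and $\Pi_n=\prod_{k=0}^n\binom nk$. As in \cite{Zap06,DTH19}, we change variables from coefficients to roots. The map from $(a,x_1,\dots,x_n)$ to the monomial coefficients of $aQ$ has Jacobian $|a|^n\Delta$, and $\B$ has determinant $\Pi_n$ in the monomial basis. If $\mathsf p$ is the density of $\beta$, then
\begin{equation}\label{eq:roots}
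p_{d-1}=\frac{V_n}{\Pi_n}\,\E_\Delta\int_\R|a|^n\,\mathsf p(a\B^{-1}Q)\,da.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By scaling, we may take the variance to be $1$. The inner integral in \eqref{eq:roots} is then $\Gamma(d/2)\pi^{-d/2}\|\B^{-1}Q\|_2^{-d}$. Write $\kappa_nQ=\sum_{i=0}^n\gamma_iL_{n-i}$, so that $\gamma_0=1$. Since $\kappa_n^2s_n^2=\binom{2n}n$ and $s_{n-i}^2/s_n^2=\binom{2n+1}i$, Lemma~\ref{lem:svd} gives the exact formula
\begin{equation}\label{eq:exact}
p_{d-1}=U_d\,\E_\Delta(1+X)^{-d/2},\qquad X=\sum_{i=1}^n\gamma_i^2\binom{2n+1}i^{-1}.
\end{equation}
In particular $p_{d-1}\le U_d$. It remains to find the limit of the expectation and the asymptotics of $U_d$.

\emph{Step 1: the terms $i\ge5$.} By Selberg's integral,
\[
\E_\Delta\int_0^1|Q|=\frac{(n+1)V_{n+1}}{V_n}\le\binom{2n}n^{-1}.
\]
So the event $\Omega'=\{\int_0^1|\kappa_nQ|\le n\}$ has probability $1-O(n^{-1/2})$. As $\|L_j\|_\infty=\sqrt{2j+1}$, on $\Omega'$ we have $|\gamma_i|\le2n^{3/2}$ for all $i$, and $\|4^nQ\|_\infty\le Cn^3$. Thus the terms $i\ge5$ contribute $O(n^{-2})$ to $X$ on $\Omega'$.

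\emph{Step 2: the terms $i\le4$.} Put $y_i=2x_i-1$ and $t_k=\sum_iT_k(y_i)$. With $x=\frac12+\frac14(z+z^{-1})$ and $|z|<1$,
\[
F(z):=(4z)^nQ(x)=\prod_i(1-2y_iz+z^2)=\exp\Big(-2\sum_{k\ge1}\frac{t_k}kz^k\Big).
\]
On $\Omega'$ the maximum principle gives $\operatorname{Re}\log F\le\log(Cn^3)$. Carath\'eodory's coefficient inequality then gives $|t_k|\le k\log(Cn^3)$. So the coefficients of $z,\dots,z^4$ in $F$ are $O(\log^4n)$. On the other hand, the classical cosine expansion of the Legendre polynomials gives
\[
F=\sum_{i=0}^n\gamma_i\frac{4^i\kappa_{n-i}}{\kappa_n}z^iF_{n-i},\qquad F_j(z)=\frac{(4z)^jL_j(x)}{\kappa_j}=\sum_{k=0}^j\frac{\binom{2k}k\binom{2j-2k}{j-k}}{\binom{2j}j}z^{2k}.
\]
Each $F_j$ is even, with constant term $1$ and coefficients in $[0,1]$. Also $4^i\kappa_{n-i}/\kappa_n\to1$ for fixed $i$. Comparing coefficients, we find $\gamma_1=-(2+o(1))t_1$ and $\gamma_2,\gamma_3,\gamma_4=O(\log^4n)$. Hence, uniformly on $\Omega'$,
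\begin{equation}\label{eq:X}
\tfrac d2X=(1+o(1))t_1^2+o(1).
\end{equation}

\emph{Step 3: the limit law of $t_1$.} We use the integration by parts familiar from log-gases \cite{Joh98}. The integral of $\sum_i\partial_{y_i}\big((1-y_i^2)e^{\ii\lambda t_1}\Delta\big)$ over $[-1,1]^n$ vanishes. This gives
\[
(n+1)\,\E_\Delta[t_1e^{\ii\lambda t_1}]=\tfrac{\ii\lambda}2\,\E_\Delta[(n-t_2)e^{\ii\lambda t_1}].
\]
Since $|t_2|\le n$ always and $t_2=O(\log n)$ on $\Omega'$, we have $\E_\Delta|t_2|=o(n)$. The characteristic function $\chi_n$ of $t_1$ therefore satisfies $\chi_n'(\lambda)=-\frac\lambda2\chi_n(\lambda)+o(1)$, locally uniformly in $\lambda$. Thus $\chi_n(\lambda)\to e^{-\lambda^2/4}$, and $t_1$ converges in law to a centred Gaussian variable $Z$ of variance $\frac12$. By \eqref{eq:X} and $0\le(1+X)^{-d/2}\le1$, the expectation in \eqref{eq:exact} tends to $\E e^{-Z^2}=2^{-1/2}$.

\emph{Step 4: the asymptotics of $U_d$.} In terms of the Barnes function $\mathsf G$,
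\[
V_n=2^{-n^2}\pi^{n/2}\frac{\mathsf G(n+1)\mathsf G(3/2)}{\mathsf G(n+3/2)},\qquad \Pi_n=\frac{n!^{\,n-1}}{\mathsf G(n+1)^2}.
\]
We use Stirling's series, the value $\mathsf G(3/2)=2^{1/24}e^{1/8}\pi^{1/4}\mathsf A^{-3/2}$, and the standard expansion
\[
\log\mathsf G(t+1)=\Big(\frac{t^2}2-\frac1{12}\Big)\log t-\frac{3t^2}4+\frac t2\log2\pi+\frac1{12}-\log\mathsf A+o(1).
\]
They give
\begin{align*}
\Gamma(d/2)\pi^{-d/2}&\sim\sqrt2\Big(\frac n{2\pi e}\Big)^{n/2},&
V_n&\sim2^{-n^2-5/24}\Big(\frac{\pi e}n\Big)^{n/2}\Big(\frac en\Big)^{1/8}\mathsf A^{-3/2},\\
\binom{2n}n^{d/2}&\sim\frac{2^{n^2+n}e^{-1/16}}{(\pi n)^{(n+1)/4}},&
\Pi_n&\sim\frac{\mathsf A^2e^{n^2/2+n-1/12}}{n^{n/2+1/3}(2\pi)^{(n+1)/2}}.
\end{align*}
Substituting into $U_d=\Gamma(d/2)\pi^{-d/2}\binom{2n}n^{d/2}V_n/\Pi_n$ completes the proof.
\end{proof}

\begin{example}[Three and four players]
We have $U_3=\sqrt6/(4\pi)\approx0.195$ and $U_4=20/(81\pi^2)\approx0.0250$. The Gaussian values of $p_{d-1}$ computed in \cite{DTH19} are $0.134$ and $0.0165$, while Descartes' rule gives the bounds $0.25$ and $0.125$.
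\end{example}

\begin{remark}[The error term in Theorem~\ref{thm:main}]\label{rem:sharp}
In the Gaussian case, Theorem~\ref{thm:max} gives $\log p_{d-1}=-\frac12d^2+\frac14d\log d+O(d)$. If the $\beta_k$ are uniform on $[-1,1]$, the leading coefficient of $f$ is at most $2^n$ in modulus. Then \eqref{eq:roots} and Step 4 give
\[
p_{d-1}\le C^d\,2^{n^2}V_n/\Pi_n\le e^{-d^2/2+Cd}.
\]
So no approximation of $\log p_{d-1}$ that is common to all laws satisfying (A1) has error $o(d\log d)$.

At the other end, take Gaussian coefficients. Proposition~\ref{prop:upper} gives $\E[N;\,N>C\sqrt d]\to0$ for large $C$. Since $\E N\sim\sqrt{d/2}$ \cite{CDP22}, for large $d$ some $m\in[\frac12\sqrt d,C\sqrt d]$ has $p_m\ge c/\sqrt d$. For this $m$ we have $d^2I(m/d)\ge\sqrt d/24$, so the left-hand side of \eqref{eq:main} is of order $\sqrt d$.
\end{remark}

\section{Further discussions and future research}\label{sec:disc}
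Under (A1) or (A2), we have determined $\log p_m$ to leading order from just above the scale of the mean up to the largest possible value of $m$. The answer does not depend on the distribution. We close with one consequence and two questions.

\textit{The mean-field approximation.} In \cite{DTH19} the law of $N$ is approximated, for Gaussian payoffs, by a Poisson law with mean of order $\sqrt d$. When $m/\sqrt d\to\infty$, this predicts $\log p_m\sim-m\log(m/\sqrt d)$. By Corollary~\ref{cor}, the true value of $-\log p_m$ has the larger order $m^3/d$. The approximation therefore fails throughout this range, even on the logarithmic scale.

\textit{Second-order terms.} Remark~\ref{rem:sharp} shows that the second term of $\log p_{d-1}$ depends on the distribution. It would be interesting to find this term for general $m$, and to learn where the dependence begins.

\textit{Biased games.} When $\E\beta_0\ne0$, Corollary~\ref{cor} applies only for $m\gg d^{2/3}$. We have not determined the behaviour of $p_m$ for smaller $m$, where the cost of cancelling the bias may dominate.

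\end{document}
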